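# Slow Mixing of Circuits in Cayley Graphs of Partially Commutative Groups

Claude

*Autonomous unpublished manuscript*

Circuits of a given length in the lattice $\mathbb Z^d$ can be sampled in polynomial time by a Markov chain that transposes neighbouring steps and rotates backtracks. The same two moves connect the circuits when only some pairs of generators commute, and any two circuits of length $2n$ are then $O(n^2)$ moves apart. We show that the chain can nevertheless take exponential time to mix. For one fixed pattern of commutation, the same is true of every chain that displaces the circuit by at most a small constant fraction of its length in a step. The state space contains exponentially many traps, so even a decomposition into subexponentially many pieces must have a slowly mixing piece. The traps are held in place by entropy, through structures resembling the hairpins of a folded polymer.

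## 1. Introduction

A standard way to sample a combinatorial structure is to start from any example and make small random changes to it. The method is efficient when the resulting Markov chain is *rapidly mixing*, meaning that it approaches equilibrium from every starting state in time polynomial in the size of the structure.

Martin and Randall [12] applied this method to *circuits*, the walks of length $2n$ in a Cayley graph that start and finish at the identity. For $\mathbb Z^d$ they used two moves. A *transposition* exchanges two consecutive steps, and a *rotation* replaces a backtrack $aa^{-1}$ by another backtrack $bb^{-1}$. They proved rapid mixing by partitioning the circuits into polynomially many rapidly mixing pieces and applying their disjoint decomposition theorem. They also gave a sampler for circuits in regular trees, and asked for rapidly mixing chains on other Cayley graphs.

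### 1.1. Between the lattice and the tree

In the lattice all generators commute, and in the tree none do. Transpositions and rotations make sense for every pattern between these extremes, provided we transpose only steps that commute. Does the chain mix rapidly for every such pattern?

There are good reasons to expect so. Any circuit can be reduced to a string of backtracks by $O(n^2)$ moves, without ever lengthening the part that remains to be reduced. The Cayley graph is the skeleton of a simply connected, nonpositively curved cube complex, so there is no hole for a circuit to catch on.

We show that the answer is no. For one fixed pattern of commutation, the mixing time is $e^{\Theta(n)}$. The lower bound persists if we allow cyclic shifts of the circuit, transport of backtracks over any distance, or simultaneous resampling of any number of disjoint segments of length up to $\delta n$, for a constant $\delta>0$. Moreover, every partition of the circuits into fewer than $e^{cn}$ pieces has a piece on which the restricted chain has spectral gap at most $e^{-cn}$. The precise statements are Theorem 5.6 and Corollary 5.7.

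### 1.2. The model

Let $\Gamma$ be a graph with vertices $a_1,\dots,a_d$. The *partially commutative group*, or *right-angled Artin group*, defined by $\Gamma$ is
$$G=\langle a_1,\dots,a_d \mid a_ia_j=a_ja_i \text{ whenever } a_ia_j \text{ is an edge of }\Gamma\rangle .$$
The *letters* are the $a_i^{\pm1}$, and the Cayley graph joins $g$ to $ga$ for each letter $a$. We identify the set $\mathscr C_n$ of circuits with the set of words of length $2n$ that equal $1$ in $G$. The graph $\Gamma$ stays fixed as $n$ grows, and the target distribution is uniform on $\mathscr C_n$.

### 1.3. Outline of the construction

We take three families of lattices $A_t,B_t,Z_t$, indexed by a *type* $t$. Every $A$ commutes with every $B$, while $Z_t$ commutes only with $A_t$ and $B_t$. The lattices $A_t$ and $B_t$ have a large dimension $r$, and $Z_t$ has dimension $r/100$.

Here is the idea. A circuit has the most choices for its steps when it moves in all three lattices of one type. While it makes a long journey in $A_t$, it therefore prefers to wander in $B_t$ too. This wandering must eventually be undone, at a price in entropy. If the circuit travels through a sequence of $A$ lattices whose types form a palindrome, it can halve the price: it builds up a word in the $B$ lattices during the first half and cancels that word during the second. We call this a *hairpin*.

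Now consider a large square $xyx^{-1}y^{-1}$, where $x$ runs through $A$ lattices, $y$ runs through $B$ lattices, and each side carries a hairpin. The square would gain entropy by shrinking. But the middle of a side cannot move inwards until its hairpin has been opened, and this costs entropy proportional to the length of the side.

In Section 4 we assign a cost to each circuit and prove that costly circuits are rare. In Section 5 we show that every way of shrinking the square passes through a costly circuit.

### 1.4. Related work

On the tree, rotations give the pair-flip model, for which Caha and Nagaj [2] obtained an inverse polynomial gap. Elder, Rechnitzer and Janse van Rensburg [7] introduced a sampler for trivial words of varying length in any finitely presented group, and studied it experimentally.

The closest earlier lower bounds are those of Balasubramanian, Gopalakrishnan, Khudorozhkov and Lake [1]. They show that local dynamics on words is slow when the Dehn function of the group is large, and disconnected when contracting a word requires too much extra length. Hastings [10] gave related topological obstructions for path integral Monte Carlo. For Brownian loops on manifolds, Eberle [6] used closed geodesics to rule out a spectral gap. Our example has quadratic Dehn function, needs no extra length, and lives in a complex with no closed geodesics. To our knowledge, no superpolynomial lower bound was known for these groups.

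Two ingredients have precedents elsewhere. Cartwright [3] used lattices of high dimension to produce unusual return probabilities in free products. Our division of letters into births, deaths and modifications is a counting version of the splitting into creation, annihilation and diagonal operators used for graph products, for example in [4].

## 2. Bottlenecks and normal forms

We use one standard method for proving slow mixing and two standard descriptions of group elements.

### 2.1. Bottlenecks

Let $P$ be a Markov chain on a finite set $\Omega$ for which the uniform distribution is stationary. The mixing time $\tau(\varepsilon)$ is the first time at which the total variation distance from uniform is at most $\varepsilon$, from every starting state. If $P$ is reversible, $\mathrm{Gap}(P)$ is the minimum of
$$\frac{\frac12\sum_{w,w'}P(w,w')(f(w)-f(w'))^2}{\sum_w f(w)^2} \tag{2.1}$$
over nonzero functions $f$ with sum zero. The *restriction* of $P$ to a subset rejects all moves out of that subset. The following is a form of the conductance bound (see [13]).

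**Lemma 2.1.** *Let $\mathscr E,S_1,\dots,S_M$ be disjoint subsets of $\Omega$, with $M\ge2$ and each $S_j$ nonempty. Suppose that every transition from $S_j$ leads into $S_j\cup\mathscr E$, and that $|\mathscr E|\le\eta|S_j|$ for all $j$. Then*

(a) $\tau(1/4)\ge 1/(4\eta)$,

(b) *if $P$ is reversible, every partition of $\Omega$ into fewer than $M$ pieces has a piece whose restriction has gap at most $\eta$.*

**Proof.** Start uniformly on a set $S_j$ with $|S_j|\le|\Omega|/2$. At every time, each state has probability at most $1/|S_j|$. The chain must enter $\mathscr E$ to leave $S_j$, so it has left by time $u$ with probability at most $u\eta$. Its distance from uniform is then at least $1/2-u\eta$, which proves (a).

For (b), choose a nonzero $f=\sum_j f_j\mathbf 1_{S_j}$ whose sum on each piece is zero. This is possible because there are fewer than $M$ constraints. The numerator of (2.1) is at most $\sum_j f_j^2|\mathscr E|\le\eta\sum_w f(w)^2$. Discarding the transitions between pieces only decreases it, so the quotient is at most $\eta$ on some piece. □

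### 2.2. Normal forms

Suppose we have groups $G_v$ indexed by the vertices of a graph, which we call *classes*. Their *graph product* is obtained from their free product by making adjacent classes commute. A *syllable* is a nonidentity element of some $G_v$. A *swap* exchanges consecutive syllables of adjacent classes. A product of syllables is *reduced* if no sequence of swaps brings two syllables of the same class together.

**Theorem 2.2.** ([9]; see also [11]) *Every element of a graph product has a reduced expression, which is unique up to swaps.*

A syllable is *exposed* if swaps can bring it to the right end. The exposed syllables have distinct, pairwise adjacent classes. To multiply on the right by $a\in G_v$, we look for an exposed syllable of class $v$. If there is one, we multiply it by $a$ and delete it if it becomes trivial. Otherwise we append $a$. The result is again reduced. In particular, an element generated by some of the classes has syllables from those classes only.

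A graph product of lattices is a partially commutative group. We write each lattice additively, so that its letters are its unit vectors.

### 2.3. Walls

We next attach to each syllable a location in the Cayley graph; see [8] for the general theory. Assume that each $G_v$ is a lattice, and let $N_v$ be the subgroup generated by $v$ and the classes adjacent to it. A *wall* of class $v$ is a coset $J=gN_v$, labelled by $v$. If $a$ is a letter of class $v$, the edge from $g$ to $ga$ *belongs* to this wall. Thus each edge belongs to exactly one wall.

Given a path from $g$ to $g'$, let $c_J(g,g')\in G_v$ be the sum of the letters on those of its edges that belong to $J$.

**Lemma 2.3.** *The vector $c_J(g,g')$ does not depend on the path. The syllables of a reduced expression for $g^{-1}g'$, read as a path from $g$, belong to distinct walls. Hence these syllables are exactly the nonzero vectors $c_J(g,g')$.*

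**Proof.** Inserting a backtrack does not change $c_J$. Neither does exchanging two commuting letters, since opposite edges of the resulting square belong to the same wall. This proves the first claim.

Suppose that syllables $\sigma_i$ and $\sigma_j$, with $i<j$, belong to the same wall of class $v$. Then $\sigma_i\cdots\sigma_{j-1}\in N_v$, so all these syllables have class equal or adjacent to $v$. Swaps bring $\sigma_i$ next to another syllable of class $v$, a contradiction. □

## 3. Markov chains on circuits

### 3.1. Transpositions and rotations

The chain of [12] extends to any graph $\Gamma$ as follows.

**One step of Markov chain $\mathscr M_\Gamma$.**

(1) Choose one of the $2n-1$ pairs of consecutive letters uniformly.

(2) Perform one of the following.

- With probability $1/4$, exchange the two letters if they commute.
- With probability $1/4$, if the pair has the form $a_ia_i^{-1}$, replace it by $a_ja_j^{-1}$ for a uniformly chosen $j$.
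- Otherwise leave the circuit unchanged.

The transition probabilities are symmetric, so the uniform distribution is stationary.

**Lemma 3.1.** *Any two circuits in $\mathscr C_n$ are joined by $O(n^2)$ moves of $\mathscr M_\Gamma$.*

**Proof.** At most three moves turn any backtrack into any other. A backtrack followed by a letter $b$ can therefore be changed to $bb^{-1}b=b(b^{-1}b)$, which moves it one place to the right.

Every nonempty trivial word contains a subword $aua^{-1}$ in which $a$ commutes with all letters of $u$. To see this, use Section 2.2 with one generator in each class, and take the first letter that shortens the reduced expression of the prefix. In $O(n)$ moves we can bring $a$ and $a^{-1}$ together, carry this backtrack to the end, and change it to $a_1a_1^{-1}$. Repeating on the remaining prefix gives $(a_1a_1^{-1})^n$. □

As $|\mathscr C_n|\le(2d)^{2n}$, the canonical path bound [13] gives $\tau(1/4)\le e^{O(n)}$ for every $\Gamma$.

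### 3.2. Chains of limited range

A *loop* is a closed walk anywhere in the Cayley graph. It *represents* a circuit $w$ if its letters, read from a suitable starting point, spell $w$. Apart from the choice of starting point, all loops representing $w$ are translates of one another.

Two loops are *$W$-close* if two walkers can go once around them, each moving forwards and pausing at will, while remaining within distance $W$ of each other. Two circuits are $W$-close if they are represented by $W$-close loops. A chain on $\mathscr C_n$ has *range $W$* if all its transitions join $W$-close circuits.

The chain $\mathscr M_\Gamma$ has range 2. In a single step, a chain of range $W$ may shift the word cyclically and replace any number of disjoint subwords by equivalent words, provided the old and new subwords have length at most $W$.

## 4. Counting circuits by cost

### 4.1. The group

Fix a large even integer $L$, and then a multiple $r$ of 100 that is large in terms of $L$. Put
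$$s=r/100,\qquad D=2r+s,\qquad \theta=L^{1.99},\qquad \Lambda=0.99\,r\log L .$$
There are eighteen classes,
$$A_t\cong\mathbb Z^r,\qquad B_t\cong\mathbb Z^r,\qquad Z_t\cong\mathbb Z^s\qquad(t=1,\dots,6).$$
Each $A_t$ is adjacent to each $B_{t'}$, and $Z_t$ is adjacent to $A_t$ and $B_t$. There are no other adjacencies. From now on $G$ is this graph product, and $\Gamma$ is the corresponding graph on $12r+6s$ generators.

We call $g\in G$ *matched with type $t$* if it has exposed syllables in all of $A_t,B_t,Z_t$. The dimensions of the exposed classes add up to $D$ when $g$ is matched, and to at most $D-s$ otherwise.

### 4.2. Lifetimes

Let $T=n/D$. A *timing* of a circuit assigns increasing times in $(0,T)$ to its letters. Write $g(u)$ for the product of the letters up to time $u$.

As $u$ increases, each syllable of $g(u)$ is born as a unit vector, is modified while it is exposed, and finally dies. We call its history a *lifetime*. By Lemma 2.3, lifetimes correspond to the maximal intervals on which one of the vectors $c_J(1,g(u))$ is nonzero.

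Give each lifetime $\lambda$ a clock that runs only while it is exposed, and let $\xi_\lambda$ be the final reading. A lifetime in an $A$ or $B$ class is *hasty* if it takes two values at $\ell^1$ distance at least $rL/3$ within $2\theta$ units of its own clock. Let $h$ be the number of hasty lifetimes, and let $U$ be the total time for which $g(u)$ is not matched. The *cost* of the timed circuit is
$$\sum_{\lambda}\min\{1,\xi_\lambda/\theta\}+4h+4U/\theta, \tag{4.1}$$
where the sum is over lifetimes in the $A$ and $B$ classes. The cost of a circuit is the infimum over its timings.

We first estimate the contribution of one lifetime. Let $(V_u)$ be the walk on $\mathbb Z^r$ that makes each of the $2r$ unit steps at rate 1. Define $\omega$ by $\omega^2=2(2r)^{1.996}$, and note that $\omega=o(r)$.

**Lemma 4.1.** *Let $\xi\ge0$ and $\mu=\min\{1,\xi/\theta\}$, and let $H$ be the event that $(V_u)_{u\le\xi}$ is hasty. Then, summing over unit vectors $a$,*
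$$\sum_a \mathbb E_a\big[e^{\Lambda(\mu+4\cdot\mathbf 1_H)};\ V_\xi\text{ is a unit vector}\big]\le\omega^2 .$$

**Proof.** In one dimension, the return probability at time $\xi>0$ is less than 1. It is $1-2\xi+O(\xi^2)$ near zero and $O(\xi^{-1/2})$ at infinity. The return probability $p$ of $V$ therefore satisfies $p\le(1+c_0\xi)^{-r/2}$ for an absolute constant $c_0>0$. By concavity of the logarithm, for large $L$,
$$p\le (1+c_0\theta)^{-\mu r/2}\le e^{-0.994\,\mu r\log L}.$$

Let $R=\sum_a\mathbb P_a(V_\xi\text{ is a unit vector})$. Clearly $R\le2r$. Also $R\le(2r)^2p$, since no transition probability at time $\xi$ exceeds $p$. Hence
$$R\le(2r)^{1+\rho}p^\rho\qquad(0\le\rho\le1). \tag{4.2}$$
Taking $\rho=0.996$ shows that the complement of $H$ contributes at most $(2r)^{1.996}$.

On $H$, there is an integer $0\le j\le\xi/\theta$ such that the walk moves at least $rL/6$ from $V_{j\theta}$ during $[j\theta,(j+3)\theta]$. Apply Doob's inequality to the submartingale $\exp(\theta^{-1/2}\|V_u-V_{j\theta}\|_1)$, whose mean at the end of this interval is at most $(2e^6)^r$. For large $L$ we obtain
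$$\mathbb P(H)\le(1+\xi/\theta)\,e^{r(7-L^{0.005}/6)}\le(1+\xi/\theta)e^{-10\Lambda}.$$
We may assume $r\ge4$ and $1/\theta\le c_0$, so (4.2) with $\rho=1/2$ gives $(1+\xi/\theta)R\le(2r)^{3/2}$. The contribution of $H$ is thus at most
$$e^{5\Lambda}\min\{2r\,\mathbb P(H),R\}\le e^{5\Lambda}\big(2r\,\mathbb P(H)R\big)^{1/2}\le(2r)^{5/4}.$$
Adding the two contributions completes the proof. □

### 4.3. Costly circuits are rare

**Theorem 4.2.** *The number of circuits in $\mathscr C_n$ with cost at least $\kappa$ is at most*
$$3\sqrt{2n}\,(2D)^{2n}\exp(18\omega T-\Lambda\kappa).$$

**Proof.** Consider timed circuits of all lengths on $(0,T)$. Let $\nu$ be counting measure on the words combined with Lebesgue measure on their timings, so that a word of length $N$ has mass $T^N/N!$.

The *skeleton* of a timed circuit lists the times and classes of its births and deaths. An entry is a death exactly when its class is currently exposed. The skeleton therefore determines the sequence of classes in $g(u)$, up to swaps, at all times. In particular it determines $U$ and the periods during which each lifetime is exposed.

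To recover the circuit from its skeleton, it suffices to know the first letter of each lifetime and its modifications, timed by its own clock. The letter that ends the lifetime is then forced. Passing to these clocks preserves Lebesgue measure.

In a lattice of dimension $q$, the measure on timed words of duration $\xi$ is $e^{2q\xi}$ times the law of the walk making each unit step at rate 1. If $q_\lambda$ is the dimension of the class of $\lambda$, the product of these factors is
$$\exp\Big(2\sum_\lambda q_\lambda\xi_\lambda\Big)\le e^{2DT-2sU}.$$
For large $L$ we have $2s\ge4\Lambda/\theta$, so the factor $e^{-2sU}$ absorbs the last term of (4.1).

Each walk must end at a unit vector. We drop the further requirement that it avoid zero. By Lemma 4.1, a lifetime in an $A$ or $B$ class then contributes a factor at most $\omega^2$ to the integral of $e^{\Lambda\,\mathrm{cost}}$. A lifetime in a $Z$ class contributes at most $2s\le\omega^2$. A skeleton with $j$ entries has $j/2$ lifetimes, so
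$$\int e^{\Lambda\,\mathrm{cost}}\,d\nu\le e^{2DT}\sum_{j\ge0}\frac{(18T)^j}{j!}\,\omega^j=e^{2n+18\omega T}.$$
Each circuit being counted contributes at least $e^{\Lambda\kappa}T^{2n}/(2n)!$. The result follows from $T=n/D$ and $N!\le3\sqrt N(N/e)^N$. □

## 5. Trapping circuits with hairpins

Set $\ell=DL^2$. Let $n$ be large, and let $m=2k+1$ be the largest odd integer with $4m\ell\le2n$. For $1\le i\le m$, define $t(i)\in\{1,2,3\}$ by
$$t(i)\equiv\min\{i,\,m+1-i\}\pmod 3 .$$
This sequence is a palindrome whose consecutive terms differ. Within either half, $i\le k+1$ or $i\ge k+1$, equal terms have indices congruent modulo 3.

### 5.1. Linked circuits

A *frame* is a pair of elements
$$x=\alpha_1\cdots\alpha_m,\qquad y=\beta_1\cdots\beta_m,$$
where $\alpha_i\in A_{t(i)}$ and $\beta_i\in B_{t(i)+3}$ all have $\ell^1$ norm at least $rL$. These expressions are reduced, and $xy=yx$. Let $J_1,\dots,J_m$ and $J'_1,\dots,J'_m$ be the walls of their syllables, read from the identity. Define
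$$X(g)=|\{i:c_{J_i}(1,g)\ne0\}|,\qquad Y(g)=|\{i:c_{J'_i}(1,g)\ne0\}| .$$

**Lemma 5.1.** *If $c_{J_i}(1,g)\ne0$, then $c_{J_l}(1,g)=\alpha_l$ for all $l<i$. The same holds for the walls $J'_i$ and the vectors $\beta_l$.*

**Proof.** Some syllable in a reduced expression for $g$ belongs to $J_i$. The prefix $g'$ preceding it lies in the coset $J_i$, as does $\alpha_1\cdots\alpha_{i-1}$. Join these two points by a path inside the coset. Every edge of this path in an $A$ class belongs to $J_i$, so $c_{J_l}(1,g')=\alpha_l$ for $l<i$. By Lemma 2.3, no later syllable of $g$ belongs to $J_l$. □

An edge of the Cayley graph changes at most one of $X$ and $Y$, and by at most 1. By the lemma, an edge that changes $X$ between $i-1$ and $i$ belongs to $J_i$, and similarly for $Y$. Thus $(X,Y)$ projects each loop to a closed lattice walk in $[0,m]^2$.

Call $[i-1,i]\times[j-1,j]$ the *cell* $(i,j)$. The *cross* consists of the cells with $i=k+1$ or $j=k+1$. A circuit is *linked* with the frame if it is represented by a loop whose projection has nonzero winding number about the centre of every cell of the cross.

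We call $(\alpha_2,\dots,\alpha_{m-1})$ the *core* of the frame.

**Lemma 5.2.** *The frames with which a given circuit is linked have at most $4n^2$ different cores.*

**Proof.** A loop witnessing the link has vertices $p\in J_1$ and $p'\in J_m$. Given the circuit, there are at most $(2n)^2$ possibilities for $p^{-1}p'$. Deleting all $B$ and $Z$ letters is a homomorphism onto the free product of the $A_t$. It sends $p^{-1}p'$ to $a\alpha_2\cdots\alpha_{m-1}a'$ with $a,a'\in A_1$, and this element determines the core. □

### 5.2. A large family of linked circuits

The classes $A_t,B_t,Z_t$ generate a copy of $\mathbb Z^D$. A *block* of type $t$ is a word of length $\ell$ in their letters.

**Lemma 5.3.** *There is an absolute constant $c_1>0$ such that every vector in $\mathbb Z^D$ with even coordinates in $[-2L,2L]$ is the value of at least $(2D)^\ell(c_1/L)^D$ blocks of each type.*

**Proof.** Choose a block uniformly, and let $n_i$ be the number of its steps in coordinate $i$. Consider the vectors $(n_1,\dots,n_D)$ with even entries in $[L^2-L,L^2+L]$. They have $DL+1$ possible sums. The central sum $\ell$ is the most frequent, since convolutions of symmetric unimodal sequences are symmetric and unimodal. For large $r$, at least $(L+1)^D/(DL+1)\ge(L/2)^D$ of them therefore have sum $\ell$.

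The multinomial probability of each such vector is at least the corresponding product of Poisson probabilities with mean $L^2$. This is at least $(c_2/L)^D$, for an absolute $c_2>0$. Given the $n_i$, the coordinates are independent simple random walks. By Stirling's formula, each ends at its required value with probability at least $c_3/L$, for an absolute $c_3>0$. Multiplying these three bounds proves the lemma. □

For each type and each vector in the lemma, fix a list of exactly $\lceil(2D)^\ell(c_1/L)^D\rceil$ such blocks. Call a vector in $\mathbb Z^r$ *standard* if its coordinates are even and lie in $[L,2L]$. There are at least $(L/2)^r$ standard vectors.

Take a frame with standard syllables. Choose standard vectors $h_1,\dots,h_k$, and put $h_{k+1}=0$ and $h_{m+1-i}=-h_i$. A *hairpin word* for $x$ is a concatenation of $m$ listed blocks, the $i$th having value
$$(\alpha_i,h_i,0)\in A_{t(i)}\times B_{t(i)}\times Z_{t(i)}.$$
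This word equals $x$ in $G$, since the $h_i$ commute with the $\alpha_j$ and cancel from the middle outwards. Hairpin words for $x^{-1}$ are defined in the same way. For $y^{\pm1}$ we use the types $t(i)+3$ and exchange the roles of $A$ and $B$.

Let $\mathscr T$ consist of all concatenations of hairpin words for $x,y,x^{-1},y^{-1}$, over all frames with standard syllables. We pad them to length $2n$ with a fixed string of backtracks from $Z_1$, of length less than $8\ell$.

The coordinate $Y$ is constant along the words for $x^{\pm1}$, and $X$ is constant along those for $y^{\pm1}$. The corners $1,x,xy,y$ project to the four corners of $[0,m]^2$. The projection therefore stays on the boundary of the square and winds around it once. Hence every member of $\mathscr T$ is linked with its frame.

We chose $2m+4k=4m-2$ standard vectors and $4m$ blocks, and different choices give different words. So
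$$|\mathscr T|\ge(L/2)^{r(4m-2)}(2D)^{4m\ell}(c_1/L)^{4mD}.$$
Since $D=2.01r$, it follows for large $L$, and then large $n$, that
$$|\mathscr T|\ge(2D)^{2n}L^{-4.06\,mr}. \tag{5.1}$$
Each core accounts for at most a fraction $(L/2)^{-r(m-2)}$ of $\mathscr T$.

### 5.3. Noncrossing sequences

A sequence of symbols is *noncrossing* if it has no subsequence $\lambda,\lambda',\lambda,\lambda'$ with $\lambda\ne\lambda'$. Part (a) below is the classical bound of Davenport and Schinzel [5]. The difference between (a) and (b) will be the price of opening a hairpin.

**Lemma 5.4.** *Consider a noncrossing sequence of length $N\ge1$.*

(a) *If consecutive terms differ, it contains at least $(N+1)/2$ different symbols.*

(b) *If equal terms occur only at positions congruent modulo 3, it contains at least $2N/3$ different symbols.*

**Proof.** We use induction on $N$. The occurrences of the first symbol divide the other terms into inner gaps and a final, possibly empty, tail. No symbol appears in two of these parts. Group each inner gap with the occurrence of the first symbol that follows it.

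In (a), a gap of length $j\ge1$ gives a group of length $j+1$ with at least $(j+1)/2$ symbols of its own. In (b), a gap has length $3j-1$ for some $j$. It gives a group of length $3j$ with at least $\lceil2(3j-1)/3\rceil=2j$ symbols of its own. Adding the first term and the tail proves both claims. □

### 5.4. The cost of unlinking

**Lemma 5.5.** *There is an absolute constant $C_0$ with the following property. Let $W\ge1$, and let $w,w'\in\mathscr C_n$ be $W$-close. If $w$ is linked with a frame and $w'$ is not linked with that frame, then some cyclic shift of $w$ has cost at least $25m/6-C_0W$.*

**Proof.** All implied constants in this proof are absolute.

*Step 1: three marked points.* Let $\gamma$ be a loop witnessing that $w$ is linked, and let $\gamma'$ be a $W$-close loop representing $w'$. Join corresponding positions of the two walkers by shortest paths. This writes $\gamma-\gamma'$ as a sum of loops of length at most $2W+2$, each passing through a vertex of $\gamma$.

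The projections of $\gamma$ and $\gamma'$ have different winding numbers about some cell of the cross. Hence one of the short loops winds about that cell. The symmetry $A_t\mapsto B_{t+3}$, $B_t\mapsto A_{t+3}$, $Z_t\mapsto Z_{t+3}$, with indices modulo 6, exchanges rows and columns, so we may assume that the cell is $(k+1,j)$. The short loop then has a vertex with $X=k$ and an edge belonging to $J'_j$. Consequently $\gamma$ has a vertex $p$ such that
$$|X(p)-k|\le W+1,\qquad \operatorname{dist}(p,J'_j)\le W+1 .$$

Since $\gamma$ winds about the cells $(1,k+1)$ and $(m,k+1)$, its projection uses the edges $\{0\}\times[k,k+1]$ and $\{m\}\times[k,k+1]$. So $\gamma$ also has vertices $p_0,p_1\in J'_{k+1}$ with $X(p_0)=0$ and $X(p_1)=m$.

Mark one visit to each of $p_0,p_1,p$. Read $\gamma$ from the marked visit to $p_0$, and give this cyclic shift of $w$ an arbitrary timing. All the cosets $J'_i$ lie in the subgroup generated by the classes other than $B_1,B_2,B_3$. Therefore:

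$(*)$ No lifetime in $B_1,B_2,B_3$ is alive at the marked visit to $p_1$, and at most $W+1$ are alive at the marked visit to $p$.

*Step 2: crossings.* Suppose an arc of $\gamma$ runs from $X=a$ to $X=b>a$, and let $u_i$ be its first time at $X=i$. For $a<i<b$, Lemma 5.1 shows that $c_{J_i}(1,\cdot)$ passes from a unit vector to $\alpha_i$ during $[u_i,u_{i+1})$. We call this interval a *crossing* of $J_i$, of type $t(i)$. These intervals are disjoint and occur in order. For an arc in the opposite direction we reverse time. Crossings of $J'_i$, of type $t(i)+3$, are defined using $Y$.

Apply this construction for $X$ to the three arcs between the marked visits. The arc joining $p_0$ and $p_1$ crosses $J_1,\dots,J_{m-1}$. The other two arcs together cross these walls once each, with at most one omission.

The loop also attains $Y=0$ and $Y=m$. Cut it at one visit to each of these levels and at its starting point, and apply the construction for $Y$. We now have $2m-O(1)$ disjoint $X$-crossings and $2m-O(1)$ disjoint $Y$-crossings, with at most two for any wall.

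During a crossing of a wall $J$, the vector $c_J(p_0,\cdot)$ takes two values at distance at least $rL-1$. If it does not vanish in between, they belong to one lifetime. If it does, the lifetime of the larger value also takes a unit value in between. Either way, some lifetime of $J$ moves at least $rL/3$ during the crossing. Assign one such lifetime to each crossing.

A crossing is *bad* if its lifetime is hasty, or if it contains at least $\theta$ units of unmatched time. Otherwise it is *good*. The number of bad crossings is at most
$$2h+2U/\theta. \tag{5.2}$$

*Step 3: sampling the lifetimes.* During a good crossing of type $t$, the assigned lifetime is exposed for time more than $2\theta$. The circuit is therefore matched with type $t$ on a subset of the crossing of measure at least $\theta$. These subsets are disjoint for different good crossings, because $X$-crossings and $Y$-crossings use different types.

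Choose a uniform time from each subset, and record the exposed $A$ lifetime and the exposed $B$ lifetime. A given lifetime $\lambda$ is recorded with probability at most $\min\{1,\xi_\lambda/\theta\}$. We may thus fix the times so that at most $\sum_\lambda\min\{1,\xi_\lambda/\theta\}$ different lifetimes are recorded. For each bad crossing, record two new symbols instead.

In order of time, we obtain four sequences: the $A$ records and the $B$ records of the $X$-crossings, and those of the $Y$-crossings. No symbol occurs in two of the sequences. By (4.1) and (5.2), the total number of symbols is at most the cost of the timed circuit.

Each sequence is noncrossing. Indeed, two $B$ syllables can never be swapped, so their order stays fixed while both are alive, and only the later one can be exposed. A pattern $\lambda,\lambda',\lambda,\lambda'$ would require each to be exposed while the other is alive. The same argument applies to $A$ syllables.

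*Step 4: counting symbols.* In each sequence, consecutive crossings have different types except at $O(1)$ places. After deleting $O(1)$ terms, Lemma 5.4(a) shows that each sequence contains at least $m-O(1)$ symbols.

For the $B$ records of the $X$-crossings we can do better, by treating the three arcs separately. The arc joining $p_0$ and $p_1$ gives at least $m/2$ symbols. Each of the two arcs ending at $p$ crosses $k-O(W)$ consecutive walls within one half of the palindrome. By Lemma 5.4(b), each gives at least $2k/3-O(W)$ symbols. By $(*)$, only $O(W)$ symbols occur in more than one arc. This sequence therefore contains at least
$$\frac m2+\frac{4k}3-O(W)=\frac{7m}6-O(W)$$
symbols. The four sequences together contain at least $25m/6-O(W)$, whatever the timing. □

### 5.5. Slow mixing

We now combine the two counts.

**Theorem 5.6.** *For the graph $\Gamma$ of Section 4.1 there are constants $c,\delta>0$ with the following property. For every large $n$, there are disjoint subsets $\mathscr E,S_1,\dots,S_M$ of $\mathscr C_n$, with $M\ge e^{cn}$ and each $S_j$ nonempty, such that*

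(a) *every circuit that is $\delta n$-close to a member of $S_j$ lies in $S_j\cup\mathscr E$,*

(b) *$|\mathscr E|\le e^{-cn}|S_j|$ for every $j$.*

**Proof.** Let $W=\delta n$. Let $\mathscr E$ be the set of circuits having a cyclic shift of cost at least $25m/6-C_0W$. We have $T<2(m+2)L^2$ and $25\Lambda/6=4.125\,r\log L$, so Theorem 4.2 gives
$$|\mathscr E|\le3(2n)^{3/2}(2D)^{2n}L^{-4.125\,mr}\exp\big(36\omega L^2(m+2)+C_0\Lambda\delta n\big).$$
As $\omega=o(r)$, our choice of $r$ ensures that $36\omega L^2\le0.01\,r\log L$. As $m$ grows linearly with $n$, we can choose $\delta$ so that $C_0\delta n\le0.01m$ for large $n$. Then $|\mathscr E|\le(2D)^{2n}L^{-4.1\,mr}$ for large $n$. Comparing with (5.1),
$$|\mathscr E|\le\eta^2|\mathscr T|,\qquad\text{where }\eta=L^{-0.02\,mr}.$$

Join two members of $\mathscr C_n\setminus\mathscr E$ if they are $W$-close. By Lemma 5.5, all circuits in a component of this graph are linked with exactly the same frames. By Lemma 5.2, a component therefore contains at most
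$$4n^2(L/2)^{-r(m-2)}|\mathscr T|\le\eta|\mathscr T|$$
members of $\mathscr T$.

Group the components greedily into sets $S_1,\dots,S_M$, each containing between $\eta|\mathscr T|$ and $2\eta|\mathscr T|$ members of $\mathscr T$, until fewer than $\eta|\mathscr T|$ members of $\mathscr T\setminus\mathscr E$ remain. Then $M\ge(1-\eta-\eta^2)/(2\eta)$ and $|\mathscr E|\le\eta|S_j|$. Property (a) holds because each $S_j$ is a union of components. Since $\eta$ is exponentially small in $n$, the theorem follows. □

Applying Lemma 2.1 answers the question of Section 1.1.

**Corollary 5.7.** *Let $\Gamma,c,\delta$ be as above and let $n$ be large. Let $P$ be any Markov chain on $\mathscr C_n$ of range $\delta n$ for which the uniform distribution is stationary. Then*

(a) $\tau(1/4)\ge e^{cn}/4$,

(b) *if $P$ is reversible, then $\mathrm{Gap}(P)\le e^{-cn}$, and every partition of $\mathscr C_n$ into fewer than $e^{cn}$ pieces has a piece whose restriction has gap at most $e^{-cn}$.*

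*In particular, $\mathscr M_\Gamma$ has mixing time $e^{\Theta(n)}$, although its state space has diameter $O(n^2)$.*

The trees in [12] are generated by involutions. Allowing some pairs of involutions to commute gives a *right-angled Coxeter group*, and the same phenomenon occurs there.

**Corollary 5.8.** *There is a right-angled Coxeter group for which every symmetric chain on circuits using the moves $aa\to bb$, and $ab\to ba$ for commuting generators, has mixing time at least $e^{cn}/4$ for all large $n$.*

**Proof.** Regard $G$ as the graph product over $\Gamma$ of copies of $\mathbb Z$, and replace each copy by $\mathbb Z_2*\mathbb Z_2$. The result is a right-angled Coxeter group. Both $\mathbb Z$ and $\mathbb Z_2*\mathbb Z_2$ have a line as Cayley graph. Fix an isomorphism of these lines preserving the identity, and apply it to each syllable. By Theorem 2.2 and the multiplication rule following it, this gives an isomorphism of the two Cayley graphs that preserves the identity. Each move changes a single vertex of the circuit, so the chain becomes a chain of range 2 on $\mathscr C_n$. □

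## 6. Conclusions

Rapid mixing of circuits does not follow from having short contractions, nor from nonpositive curvature of the Cayley complex. In our example each trapped circuit has a short escape route, but the routes of all the trapped circuits together must pass through a set that is exponentially smaller. Any rapidly mixing chain with uniform stationary distribution on these circuits must sometimes displace a circuit by a distance proportional to its length.

The graph $\Gamma$ is very large, and we have made no attempt to reduce it. It would be interesting to know which graphs give rapid mixing. Our construction uses induced 4-cycles to form the square and induced paths on four vertices to form the hairpins, so chordal graphs and cographs are natural candidates. Our lower bound also concerns the worst starting circuit. We do not know whether $\mathscr M_\Gamma$ always mixes in polynomial time when started from $(a_1a_1^{-1})^n$.
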